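\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{restated}{Theorem~\ref{thm:expressive}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eol}{\ensuremath{\backslash\mathrm{n}}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\FFN}{FFN}
\DeclareMathOperator{\MHA}{MHA}

\title{Path-Finding with One Attention Weight:\\ A Short Proof of the ALPINE Expressiveness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-finding in a fixed directed graph is a basic model of planning by language models. The expressiveness theorem of ALPINE (Wang et al., 2024) says that a Transformer with one layer, one head and linear embedding size can solve this task with arbitrarily small error. We give a proof that takes about a page. We store the logarithm of a next-hop table in the query matrix, so that the attention paid to the target, divided by the attention paid to the current position, is the number of the next token. Completing a square decodes this number. The proof needs no feed-forward computation and no analysis of a random walk. It also covers what the original proof leaves out: the layer normalizations, the repetition of the source, and the end-of-line token. The generated paths are shortest paths.
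\end{abstract}

\section{Introduction}

Large language models write one token at a time, yet they are routinely asked for plans whose steps must lead to a distant goal. The ALPINE paper of Wang, Shen, Feng, Sun, Teng and Chen~\cite{alpine} studies this ability in a clean setting. A directed graph is stored in the weights of a Transformer, the prompt names a source and a target, and the model must write a path between them. Their expressiveness theorem states that one layer and one head are enough. We ask:
\begin{center}
\emph{How little machinery is needed to prove that a Transformer can find paths?}
\end{center}

The proof in~\cite[Appendix B]{alpine} simulates a random walk. Attention fetches the set of nodes that can reach the target. A ReLU threshold separates the current node from this set, and a second feed-forward matrix fetches the out-neighbors of that node. The softmax intersects the two sets. A hitting-time estimate then shows that the walk arrives before the errors accumulate. Layer normalization is dropped, and the constructions for the first and last generated tokens are omitted. The closest later construction that we know, by Feng et al.~\cite{abort}, selects the next node by the same adjacency--reachability rule. It also drops normalization, and its theorem excludes those two tokens. Appendix~\ref{sec:related} discusses earlier work and credits the standard devices that we use.

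\medskip
\noindent\textbf{Our Contributions}: In Theorem~\ref{thm:expressive}, we prove the expressiveness theorem for every directed graph, with the full architecture and the full output syntax. The feed-forward layer is zero, and the graph enters through a single block of a single matrix. Advancing along the path and stopping at the target are verified together, by the identity $2kf-k^2=f^2-(k-f)^2$. No outside result is used. For completeness, we also prove the other theorem of~\cite{alpine}, on the signs of gradients (Theorem~\ref{thm:gradient}). Its original proof is already short, and ours only condenses it.

\section{Preliminaries}

Vectors are rows. We write $\bm a_{(k)}$ and $\bm A_{(i,k)}$ for entries, $\bm A_{(i,:)}$ for a row, $\bm e_i$ for a one-hot vector, $(\bm a\mid\bm b)$ for concatenation, and $\I[\cdot]$ for an indicator.

\subsection{The One-Layer, One-Head Transformer}\label{sec:architecture}

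The architecture is that of~\cite[Section 2.1]{alpine}, with vocabulary size $M$, context length $N$ and embedding size $d$. For an input $u_1,\dots,u_n$, row $m$ of $\bm H_0\in\mathbb R^{n\times d}$ is the sum of a learnable embedding of the token $u_m$ and a learnable embedding of the position $m$. The layer computes
\begin{gather*}
\MHA(\bm X)=\softmax\!\left(\frac{(\bm X\bm W^Q)(\bm X\bm W^K)^\top}{\sqrt d}\right)\bm X\bm W^V,\\
\bm Y=\bm H_0+\MHA(\LN_1(\bm H_0)),\qquad \bm H_1=\bm Y+\FFN(\LN_2(\bm Y)).
\end{gather*}
Here $\bm W^Q,\bm W^K,\bm W^V\in\mathbb R^{d\times d}$, the softmax acts on rows, and $\FFN$ is a two-layer ReLU network. The next token is drawn from $\softmax(\LN_t(\bm H_1)_{(n,:)}\bm W_o)$, where $\bm W_o\in\mathbb R^{d\times M}$. Only the last row is read, so a causal mask changes nothing.

Each layer normalization sends a row $\bm x$ to $(\bm x-\mu(\bm x)\bm 1)/\sigma(\bm x)$, then multiplies by a learnable gain and adds a learnable bias. Here $\mu(\bm x)$ is the mean of the entries, and $\sigma(\bm x)^2$ is their variance plus a fixed nonnegative constant.

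\subsection{Path-Finding Task: Tokens and Syntax}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a nonempty finite directed graph, which may have cycles. There are $M=|\mathcal V|+1$ tokens. \emph{We give the end-of-line token \eol{} the number $1$, and the nodes the numbers $2,\dots,M$.} We take $N=M+2$.

A pair of nodes $(s,t)$ is \emph{valid} if $t$ is reachable from $s$; we allow $s=t$. On the prompt ``$s\ t$'', the model succeeds if it writes the nodes of a path from $s$ to $t$, including both ends, and then \eol. A finished sequence thus looks like ``$s\ t\ s\ a\ b\ t\ \eol$''.

\section{Expressiveness and Gradients of One-Layer Models}

\subsection{Expressiveness}\label{sec:expressiveness}

One path for each valid pair is enough, so we can choose the steps in advance. Define the \emph{next-hop table} $\bm F\in\{1,\dots,M\}^{M\times M}$ by
\[
\bm F_{(i,t)}=
\begin{cases}
\text{the second node of a shortest path from $i$ to $t$}, & \text{if $(i,t)$ is valid and $i\ne t$},\\
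1, & \text{otherwise},
\end{cases}
\]
with ties broken arbitrarily. In particular, $\bm F_{(i,i)}=1$ for every $i$.

\begin{algorithm}[ht]
\caption{Path-finding by table lookup}\label{alg:table}
\begin{algorithmic}[1]
\State \textbf{Input:} table $\bm F$, valid pair $(s,t)$
\State $(u_1,u_2,u_3)\gets(s,t,s)$ and $n\gets3$
\While{$u_n\ne1$}
\State $u_{n+1}\gets\bm F_{(u_n,t)}$ and $n\gets n+1$
\EndWhile
\State \textbf{output} $u_1,\dots,u_n$
\end{algorithmic}
\end{algorithm}

\begin{fact}\label{fact:table}
Algorithm~\ref{alg:table} outputs ``$s\ t$'', a shortest path from $s$ to $t$, and \eol. This takes at most $N$ tokens.
\end{fact}

Indeed, each lookup lowers the distance to $t$ by one until $t$ is reached, and the next lookup gives $\bm F_{(t,t)}=1$. A shortest path has at most $|\mathcal V|=N-3$ nodes.

The following statement contains \cite[Theorem 2]{alpine}, which asks for embedding size $O(|\mathcal V|)$ and for any valid path.

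\begin{theorem}\label{thm:expressive}
For every directed graph $\mathcal G$ and every $\varepsilon>0$, some $1$-layer, $1$-head Transformer of embedding size $3|\mathcal V|+5$ has the following property. For each valid pair $(s,t)$, with probability at least $1-\varepsilon$, it completes the prompt ``$s\ t$'' with a shortest path from $s$ to $t$ followed by \eol.
\end{theorem}

The idea is to let each position on the path attend to two places, the target and itself, with scores read from $\log\bm F$. If the correct next token is $f$, the two attention weights are in the ratio $f:1$. The target's position gives each token $k$ the value $2k$, and the current position gives it $-k^2$. Their weighted average is proportional to $2kf-k^2$, which is largest at $k=f$. Stopping is the case $f=1$. Appendix~\ref{app:expressive} gives the complete proof.

\subsection{Learning Dynamics}

The second theorem of~\cite{alpine} concerns a simplified model with two weight matrices. At current node $i$ and target $j$, it predicts the distribution $\bm p_{i,j}=\softmax(\bm W^M_{(i,:)}+\bm W^V_{(j,:)})$. Let $N_{i,j,k}$ count the training steps with current node $i$, target $j$ and next node $k$, and put $N_{i,j}=\sum_kN_{i,j,k}$. The loss is $\ell=-\sum_{i,j,k}N_{i,j,k}\log(\bm p_{i,j})_{(k)}$.

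\begin{theorem}[{\cite[Theorem 3]{alpine}}]\label{thm:gradient}
Let $(w,a,c)$ be either
\[
\Big(\bm W^M_{(i,k)},\ \sum_jN_{i,j},\ \sum_jN_{i,j,k}\Big)
\quad\text{or}\quad
\Big(\bm W^V_{(j,k)},\ \sum_iN_{i,j},\ \sum_iN_{i,j,k}\Big).
\]
For any fixed values of the other weights, $\partial\ell/\partial w$ is i) always zero if $a=0$; ii) always positive if $a>0$ and $c=0$; iii) negative as $w\to-\infty$ if $c>0$.
\end{theorem}

Appendix~\ref{app:gradient} obtains all the cases by viewing $\ell$ as a function of $w$ alone.

\section{A Worked Example: Inside the Constructed Transformer}

Take the graph $2\to3\to4$ and the prompt ``$2\ 4$'', so that $M=4$ and $N=6$. Table~\ref{tab:example} follows the model of Appendix~\ref{app:expressive} in the limit $\lambda\to\infty$. In the last three rows, the integer terms are the values of $2kf-k^2$. The fractions come from a faint copy of each attended token. This copy repeats the source in the first row, and it is too small to change the winner in any later row.

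\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llccccc}
\toprule
Input & Attention & $k=1$ & $k=2$ & $k=3$ & $k=4$ & Output\\
\midrule
$2\ 4$ & position $1$ only & $0$ & $\frac16$ & $0$ & $0$ & $2$\\
$2\ 4\ 2$ & target : self $=3:1$ & $5$ & $8+\frac16$ & $9$ & $8+\frac36$ & $3$\\
$2\ 4\ 2\ 3$ & target : self $=4:1$ & $7$ & $12$ & $15+\frac16$ & $16+\frac46$ & $4$\\
$2\ 4\ 2\ 3\ 4$ & target : self $=1:1$ & $1$ & $0$ & $-3$ & $-8+\frac26$ & \eol\\
\bottomrule
\end{tabular}
\caption{The score $\bm z_{(k)}$ of each token $k$, up to a positive factor in each row.}\label{tab:example}
\end{table}

\section{Discussion and Future Work}

We have proved the expressiveness theorem by encoding each step of a fixed route in one attention weight.

\medskip
\noindent\textbf{What Is Simpler}: Two of the main steps in~\cite{alpine} disappear. The first is the feed-forward construction, with its threshold, its adjacency lookup, and the balancing of adjacency against reachability. Attention scores are already bilinear in two one-hot tokens, so they can hold the whole table. The second is the hitting-time argument, which gives the walk a chance of at least $|\mathcal V|^{-|\mathcal V|}$ to arrive in each block of $|\mathcal V|$ steps and derives a step budget from it. Our model follows one sequence of at most $|\mathcal V|+3$ tokens.

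\medskip
\noindent\textbf{Why Stopping Needs an Argument}: In the hard-attention limit, the logits constructed in~\cite{alpine} have the form $g(i,k)+h(t,k)$, where $i$ is the current node. Logits of this form cannot always detect arrival. On the graph $a\leftrightarrow c\leftrightarrow b$, let $D(i,t)$ be the logit of $c$ minus that of \eol. Then
\[
D(a,b)+D(b,a)=D(a,a)+D(b,b).
\]
Preferring to move on requires both terms on the left to be positive, while preferring to stop at the target requires both terms on the right to be negative. (Feng et al.~\cite[Proposition 1]{abort} use the same identity for detecting non-edges.) In our model, the attention score supplies the missing interaction between $i$ and $t$.

\medskip
\noindent\textbf{Limitations}: Our embedding size is $3|\mathcal V|+5$, whereas \cite{alpine} uses $|\mathcal V|+2$ for the steps that it treats. Our model must distinguish attention weights that differ by about $M^{-2}$. Also, the construction in~\cite{alpine} serves a second purpose, as a description of what its authors observe in trained models. Ours is an existence proof, and we make no claim that training finds it.

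\medskip
\noindent\textbf{Future Directions}: (a) Do models trained without a feed-forward layer store routes in their attention scores? (b) For which graph families can the embedding size of such a model be made much smaller than $|\mathcal V|$?

\appendix

\section{Related Works}\label{sec:related}

\subsection{Transformers for Path-Finding}

The task and both theorems are due to Wang et al.~\cite{alpine}. From their proof we keep the observation that the current node and the target suffice to choose a step, and the use of a large positional score to direct attention. Feng et al.~\cite{abort} extend their construction to a two-head model on acyclic graphs that also detects invalid steps. Other follow-up papers study reinforcement learning~\cite{rl} and multi-token prediction~\cite{mtp} in the same setting. A separate line of work uses deeper models to carry out graph search at inference time~\cite{dutta,ma}. Here, as in~\cite{alpine}, the search is done when the weights are chosen.

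\subsection{Table Lookup with Transformers}

The memorization capacity of one-layer models is studied in~\cite{madden,nichani}, and the latter includes attention-only constructions with several heads. Cui, Wei and He~\cite[Lemma B.1]{cui} compute an arbitrary function of two tokens using two heads, a feed-forward layer, and a coordinate for each pair of tokens. That would give quadratic embedding size in our setting.

Several of our devices are standard and are collected in the Transformer Cookbook~\cite{cookbook}. These are one-hot blocks for tokens and positions, encodings of constant mean and variance that pass through layer normalization, and the maximization of $2kf-k^2$, which is normally used inside attention to look up a position. Reading an integer $f$ from an attention weight $1/(f+1)$ appears in the \texttt{selector\_width} operation of Weiss, Goldberg and Yahav~\cite{rasp}, where $f$ counts positions. Our contribution is to combine these devices with the scores $\log\bm F$, numbering the tokens so that the diagonal of $\bm F$ is both the reference weight and the signal to stop.

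\section{Proof of Theorem~\ref{thm:expressive}}\label{app:expressive}

\begin{restated}
For every directed graph $\mathcal G$ and every $\varepsilon>0$, some $1$-layer, $1$-head Transformer of embedding size $3|\mathcal V|+5$ has the following property. For each valid pair $(s,t)$, with probability at least $1-\varepsilon$, it completes the prompt ``$s\ t$'' with a shortest path from $s$ to $t$ followed by \eol.
\end{restated}

\begin{proof}
By Fact~\ref{fact:table}, it suffices to reproduce the output of Algorithm~\ref{alg:table}.

\medskip
\noindent\emph{The weights.} Split the $d=M+N+M=3|\mathcal V|+5$ coordinates into three blocks, and embed token $u_m$ at position $m$ as $\bm x_m=(\bm e_{u_m}\mid\bm e_m\mid\bm 0)$. Define $\bm P\in\mathbb R^{N\times N}$ and $\bm C\in\mathbb R^{N\times M}$ by
\[
\bm P_{(n,m)}=\begin{cases}0,& n=2,\ m=1,\\ 0,& n\ge3,\ m\in\{2,n\},\\ 1,&\text{otherwise},\end{cases}
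\qquad
\bm C_{(m,k)}=\begin{cases}0,& m=1,\\ 2k,& m=2,\\ -k^2,& m\ge3.\end{cases}
\]
For parameters $\lambda,\beta>0$, and with the logarithm taken entrywise, set $\bm W^K=\sqrt d\,\bm I$ and
\[
\bm W^Q=\begin{pmatrix}\log\bm F&\bm0&\bm0\\ \bm0&-\lambda\bm P&\bm0\\ \bm0&\bm0&\bm0\end{pmatrix},\qquad
\bm W^V=\begin{pmatrix}\bm0&\bm0&\bm I/N\\ \bm0&\bm0&\bm C\\ \bm0&\bm0&\bm0\end{pmatrix},\qquad
\bm W_o=\begin{pmatrix}\bm0\\ \bm0\\ \beta\bm I\end{pmatrix}.
\]
Set all feed-forward weights and biases to zero, which makes $\LN_2$ irrelevant. Every $\bm x_m$ consists of two ones and $d-2$ zeros, so $\mu(\bm x_m)$ and $\sigma(\bm x_m)>0$ are constants. With these constants as its bias and gain, $\LN_1$ leaves every $\bm x_m$ unchanged. Give $\LN_t$ gain one and bias zero.

On input $u_1,\dots,u_n$, the last row of $\bm H_1$ is then $\bm h=(\bm e_{u_n}\mid\bm e_n\mid\bm z)$, where
\[
\bm z_{(k)}=\sum_{m=1}^n\alpha_m\Big(\bm C_{(m,k)}+\frac{\I[k=u_m]}{N}\Big),
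\qquad
\alpha_m\propto\bm F_{(u_n,u_m)}\,e^{-\lambda\bm P_{(n,m)}},\qquad \sum_{m=1}^n\alpha_m=1.
\]
The softmax ignores the common shift made by $\LN_t$, so the next token is drawn from $\softmax(\beta\bm z/\sigma(\bm h))$. Here $\bm h$ does not depend on $\beta$, and $\sigma(\bm h)>0$ because $\bm h$ contains both a zero and a one.

\medskip
\noindent\emph{The correct token wins.} Let $u_1,\dots,u_{n+1}$, with $n\ge2$, be an initial segment of the output of Algorithm~\ref{alg:table} on a valid pair $(s,t)$. Give the model $u_1,\dots,u_n$, and let $\lambda\to\infty$.

If $n=2$, then $\alpha_1\to1$ and $\bm z\to\bm e_s/N$. This limit has its unique maximum at $s=u_3$.

If $n\ge3$, put $f=\bm F_{(u_n,t)}=u_{n+1}$. Since $\bm F_{(u_n,u_n)}=1$, we have $\alpha_2\to f/(f+1)$ and $\alpha_n\to1/(f+1)$, and all other weights tend to zero. Hence
\[
(f+1)\,\bm z_{(k)}\ \longrightarrow\ f^2-(k-f)^2+\frac{f\,\I[k=t]+\I[k=u_n]}{N}.
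\]
The last fraction lies in $[0,1)$, because $f+1\le M+1<N$. So the limit is at least $f^2$ for $k=f$, and less than $f^2$ for every other token $k$. Again its unique maximum is at $u_{n+1}$.

\medskip
\noindent\emph{The parameters.} There are finitely many such segments over all valid pairs. We can therefore fix one finite $\lambda$ for which $\bm z$ has its unique maximum at $u_{n+1}$ in all of them. We then fix $\beta$ so large that, in all of them, $u_{n+1}$ is drawn with probability at least $1-\varepsilon/N$. The algorithm adds fewer than $N$ tokens to the prompt. By a union bound on the position of the first deviation, the model reproduces its output with probability at least $1-\varepsilon$.
\end{proof}

The proof does not depend on the convention for normalization. If the normalizations are omitted, as in the proof in~\cite{alpine}, replace $\sigma(\bm h)$ by $1$. If they have no learnable gain or bias, put $\bm y=\LN_1(\bm x_m)$. The last coordinate of $\bm x_m$ is zero, so $\bm x_m=\sigma(\bm x_m)\,(\bm y-\bm y_{(d)}\bm 1)$. This is a fixed linear function of $\bm y$, which can be multiplied into $\bm W^Q$, $\bm W^K$ and $\bm W^V$.

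\section{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}

\begin{proof}
The loss of a training step is the log-sum-exp of its logits minus the logit of the correct token. The weight $w$ occurs in exactly $a$ steps, each time as a summand of the logit of $k$ only, and $k$ is the correct token in $c\le a$ of them. With the other weights fixed, there are therefore constants $b_1,\dots,b_a\ge0$ such that
\[
\ell=\text{const}-cw+\sum_{r=1}^a\log(e^w+b_r),
\qquad\text{and so}\qquad
\frac{\partial\ell}{\partial w}=-c+\sum_{r=1}^a\frac{e^w}{e^w+b_r}.
\]
Each $b_r$ is positive, since there are at least two tokens. Thus each fraction is positive and tends to $0$ as $w\to-\infty$. The derivative is zero when $a=0$, is positive when $a>0=c$, and tends to $-c$ as $w\to-\infty$.
\end{proof}

\end{document}
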